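# Sharp Outlier Removal in High-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point of a distribution is a $\beta$-outlier if its squared length along some direction exceeds $\beta$ times the average in that direction. Dunagan and Vempala showed that every distribution on $n$-dimensional $b$-bit integer points has a $(1-\epsilon)$ fraction with no $O(\frac n\epsilon(b+\log\frac n\epsilon))$-outliers, and gave a lower bound of $\Omega(\frac n\epsilon(b-\log\frac1\epsilon))$. We close this gap and find the leading constant. As $n\to\infty$, the best possible value is
$$\beta=(1+o(1))\,\frac{1-\epsilon}{\epsilon}\;n\ln(n4^b),$$
uniformly in $b$ and in $\epsilon$ bounded away from 1. We also strengthen the conclusion. A single subset can be made outlier-free for every moment $p>0$ at once, with the optimal order $n^{\max(1,p/2)}(b+\log n)/\epsilon$ for each fixed $p$. For $b$-bit rational coordinates with $b\ge 3\log_2 n$, the optimal order is $n^2b/\epsilon$.

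## 1 Introduction

A few extreme points can dominate the second moment of a data set, and it is natural to discard them. But extremeness is measured against the data itself, so each deletion can make other points extreme. How well behaved can the data be made if only an $\epsilon$ fraction may be lost?

Let $\mu$ be a finitely supported distribution on $\mathbb R^n$, and let $\mathbf E_S$ denote expectation conditioned on $x\in S$. Call $S$ *$(\beta,p)$-free* if
$$\max_{x\in S}|w^\top x|^p\le\beta\,\mathbf E_S|w^\top x|^p\qquad\text{for all }w\in\mathbb R^n .$$
For $p=2$ this says that $S$ has no $\beta$-outliers with respect to itself. Let $\mathcal Z_b^n=\{1,\dots,2^b\}^n$, where $b\ge1$. Write $\beta_p^*(n,b,\epsilon)$ for the infimum of those $\beta$ for which every distribution on $\mathcal Z_b^n$ has a $(\beta,p)$-free subset of probability at least $1-\epsilon$.

Blum, Frieze, Kannan and Vempala [BFKV 99] introduced this problem in order to learn noisy halfspaces, and obtained $\beta=O(n^7b/\epsilon)$. Dunagan and Vempala [DV 04] improved this to $O(\frac n\epsilon(b+\log\frac n\epsilon))$ and constructed $b$-bit examples requiring $\Omega(\frac n\epsilon(b-\log\frac1\epsilon))$. We know of no later improvement of either bound. The two agree up to a constant factor when $b$ is large compared with $\log\frac n\epsilon$. The lower bound is vacuous when $\epsilon\le2^{-b}$, and it does not say whether $\log n$ is ever needed.

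Our main theorem depends on the support only through its Euclidean radius.

**Theorem 1 (Sharp Outlier Removal)** *Let $\mu$ be a distribution on the points of $\mathbb Z^n$ of length at most $R$, where $R\ge2$. Let $0<\epsilon<1$, $L=\ln R^2$ and $\kappa=(1-\epsilon)L$. Put*
$$\beta=\frac n\epsilon\left(\kappa+2\sqrt\kappa+3\right)+75n\left(\sqrt\kappa+2\right).$$
*Then there is a set $S$ such that*

*(i) $\mu(S)\ge1-\epsilon$;*

*(ii) $\max_{x\in S}(w^\top x)^2\le\beta\,\mathbf E_S(w^\top x)^2$ for all $w\in\mathbb R^n$.*

Thus $\beta=O(\frac n\epsilon\log R)$, with no additive $\log n$ or $\log\frac1\epsilon$. For Boolean vectors with at most $k\geq 2$ ones this is $O(\frac n\epsilon\log k)$. For $\mathcal Z_b^n$ we have $L=\ln(n4^b)$, and a lower bound in section 6 shows that the leading term cannot be improved.

**Corollary 1 (The Optimal Bound)** *For all $n\ge2$, $b\ge1$ and $0<\epsilon\le\frac12$, we have $\beta_2^*=\Theta(\frac n\epsilon(b+\log n))$. For any fixed $\epsilon_0<1$, as $n\to\infty$,*
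$$\beta_2^*(n,b,\epsilon)=(1+o(1))\,\frac{1-\epsilon}{\epsilon}\,n\ln(n4^b),$$
*uniformly over $b\ge1$ and $0<\epsilon\le\epsilon_0$.*

At the price of a constant factor, the retained set can satisfy much more than (ii).

**Theorem 2 (One Subset for All Moments)** *Let $\mu,L,\epsilon$ be as in theorem 1, and let $\gamma=4nL/\epsilon$. There is a set $S$ such that*

*(i) $\mu(S)\ge1-\epsilon$;*

*(ii) for every $w$ and every $D\subseteq S$ with $\mu(D)\le\epsilon/(4n)$,*
$$\sum_{x\in S\setminus D}\mu(x)(w^\top x)^2\ \ge\ e^{-\gamma\mu(D)}\sum_{x\in S}\mu(x)(w^\top x)^2;$$

*(iii) $S$ is $(\beta_p,p)$-free for every $p>0$, where $\beta_p=\frac n\epsilon(2pL+4)$ for $p\le2$ and $\beta_p=\frac2\epsilon(2n)^{p/2}L$ for $p>2$.*

*There is also a set of probability at least $1-\epsilon$ that is $\big(\frac n\epsilon(\frac p2L+O(\sqrt L)),\,p\big)$-free for all $0<p\le2$.*

The absence of $\gamma$-outliers only bounds the relative loss in (ii) linearly in $\mu(D)$, which says nothing once $\mu(D)\ge1/\gamma$. Part (ii) reaches $L$ times further. Its range is optimal up to a constant for $\epsilon\le\frac12$, as one sees by placing mass $2\epsilon/n$ on each coordinate vector and the rest at the origin. On $\mathcal Z_b^n$ with $n\ge2$ and $\epsilon\le\frac12$, part (iii) is optimal up to an absolute constant for $p\le2$, and up to a constant depending on $p$ for $p>2$. The coefficient $\frac p2$ in the last statement is sharp as $n\to\infty$ and $\epsilon\to0$.

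Later work avoids the dependence on $b$ by allowing other operations, such as rescaling the points [DKT 21] or reducing their weights by arbitrary factors [CLMMPS 15]. For the edge vectors of a graph, a related deletion theorem with no logarithmic loss appears in [AALO 18]. The closest techniques outside [DV 04] concern sums of online leverage scores [CMP 16]. In that setting, Woodruff and Yasuda used integrality to control changes of rank [WY 22]. Their $\ell_p$ version [WY 23] raises the logarithm to the power $p/2$ when $p>2$, whereas theorem 2 is linear in $L$. Stability under further deletions, as in (ii), is a form of resilience in the sense of [SCV 18].

Our proof follows the plan of [DV 04], which charges deleted mass to a change in the volume of an ellipsoid. We modify the potential in two ways. First, we measure volume relative to the lattice in the current span, which makes the potential monotone even when the dimension falls. Second, we let it ignore short points. This removes the dependence on $\log\frac1\epsilon$ and identifies a small part of the data that controls the rest. The lower bound adapts Lindström's construction for coin weighing [Li 65].

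Section 2 describes the algorithms and section 3 analyzes them. Theorems 1 and 2 are proved in sections 4 and 5, and the lower bounds in section 6. Sections 7 and 8 treat rational points and distances from the mean. Section 9 proves a fact about matrices used in section 4.

## 2 Algorithms for Outlier Removal

Throughout sections 2–5, $P$ is a finite set of points of length at most $R$, each of the form $\rho z$ with $z\in\mathbb Z^n$ and $\rho\ge1$ real. Integer points are the case $\rho=1$, and the extra generality is used only in section 7. The points have positive weights $\nu(x)$, which need not sum to 1. In applications $\nu$ is a multiple of $\mu$.

Call $S\subseteq P$ *stable* if
$$(w^\top x)^2\le\sum_{y\in S}\nu(y)(w^\top y)^2\qquad\text{for all }x\in S\text{ and all }w .$$
If $\nu$ is a multiple of $\mu$, a nonempty stable set $S$ is $(\nu(S),2)$-free. The first algorithm is that of [BFKV 99, DV 04].

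**Algorithm 1 (Deleting Points).** Start with $S=P$. While some $x\in S$ violates the displayed inequality, delete it.

This algorithm never deletes a point of a stable subset of $P$, so it returns the largest stable subset. To analyze it, we therefore only need to exhibit a large stable set. We construct one by a second procedure, for which we claim no bound on the running time.

Write $\dim S$ for the dimension of $\operatorname{span}S$, and let $\Lambda_S=\mathbb Z^n\cap\operatorname{span}S$. This is a lattice of rank $\dim S$. For a lattice $\Lambda$, let $\operatorname{vol}\Lambda$ be the volume of a fundamental cell within its span, with $\operatorname{vol}\{0\}=1$. Our first definition strengthens the notion of a core in [DV 04] by charging for each lost dimension.

**Definition 1 (Core)** *A set $S$ is a $c$-core if $\nu(S\setminus U)\ge c(\dim S-\dim U)$ for every subspace $U\subseteq\operatorname{span}S$.*

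To *trim* $S$ to a $c$-core, repeatedly replace $S$ by $S\cap U$ for a subspace $U$ that violates this condition. Each replacement lowers the dimension, and the result $S'$ satisfies
$$S'=S\cap\operatorname{span}S',\qquad \nu(S\setminus S')\le c(\dim S-\dim S').\tag{1}$$

**Definition 2 (Potential)** *Fix $0<\lambda<1$. For an injective linear map $A$ from $\operatorname{span}S$ to a Euclidean space, let*
$$\psi(S,A)=\sum_{x\in S}\nu(x)\left(|Ax|^2-\lambda\right)_+-2\ln\operatorname{vol}(A\Lambda_S),$$
*where $a_+=\max(a,0)$. Let $\phi(S)=\min_A\psi(S,A)$. In particular, $\phi(S)=0$ if $\dim S=0$.*

To see that the minimum is attained, take the target space to be $\mathbb R^k$ with $k=\dim S$. Since $S$ spans the domain, the first term grows quadratically with $\|A\|$, while the second is at least $-2k\ln\|A\|$ minus a constant. Also, $\psi\to\infty$ as $A$ approaches a singular map.

**Algorithm 2 (Deleting Small Sets).** Fix $\alpha\ge1$ and start with $S=P$.

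1. Trim $S$ to an $(\alpha+1)$-core.
2. If some $D\subseteq S$ has $\nu(D)\le\alpha$ and $\phi(S\setminus D)<\phi(S)-(1-\lambda)\nu(D)$, delete $D$ and return to step 1. Otherwise stop.

Every deleted $D$ is nonempty, so the algorithm terminates.

## 3 Outlier Removal over Weighted Sets

All of our upper bounds come from the following theorem. The weight it discards is bounded independently of $\nu(P)$.

**Theorem 3 (Outlier Removal over Weighted Sets)** *The set $S$ returned by Algorithm 2 satisfies $\nu(P\setminus S)\le T$, where*
$$T=n\left(\alpha+\frac{L+\ln(1/\lambda)}{1-\lambda}\right).$$
*It also has the following properties.*

*(a) There is $t:S\to[0,1]$ with $\sum_{y\in S}t(y)\nu(y)\le n/\lambda$ such that*
$$(w^\top x)^2\le\sum_{y\in S}t(y)\nu(y)(w^\top y)^2\qquad\text{for all }x\in S\text{ and all }w.$$

*(b) For all $w$ and all $D\subseteq S$ with $\nu(D)\le\alpha$,*
$$\sum_{x\in S\setminus D}\nu(x)(w^\top x)^2\ge e^{-\nu(D)}\sum_{x\in S}\nu(x)(w^\top x)^2.$$

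Lemma 1 bounds the initial potential, lemma 2 controls it when the dimension falls, and lemma 3 describes a minimizing map.

**Lemma 1 (Upper Bound on $\phi$)** *Every $S\subseteq P$ has $\phi(S)\le(\dim S)\ln(R^2/\lambda)$.*

**Proof:** Take $Ax=\sqrt\lambda\,x/R$. The sum in $\psi$ vanishes. The square of $\operatorname{vol}\Lambda_S$ is the determinant of a positive definite integer Gram matrix, so it is at least 1. ■

**Lemma 2 (Restriction to a Subspace)** *Let $S$ be a 1-core, and let $S'\subseteq S$ satisfy $S'=S\cap\operatorname{span}S'$. Then*
$$\phi(S)\ge\phi(S')+(1-\lambda)(\dim S-\dim S').$$
*In particular, $\phi(S)\ge(1-\lambda)\dim S$.*

**Proof:** Let $A$ attain $\phi(S)$. Put $f(x)=(|Ax|^2-\lambda)_+$, $U_0=\operatorname{span}S'$ and $r=\dim S-\dim S'$. For $j=1,\dots,r$, choose $y_j\in S\setminus U_{j-1}$ with $|Ay_j|$ least, and let $U_j=U_{j-1}+\mathbb Ry_j$. Set $f_0=0$ and $f_j=f(y_j)$.

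The sequence $f_j$ is nondecreasing, and $f\ge f_j$ on $S\setminus U_{j-1}$. That set has weight at least $r-j+1$, because $S$ is a 1-core. Hence
$$\sum_{x\in S\setminus S'}\nu(x)f(x)\ \ge\ \sum_{j=1}^r(f_j-f_{j-1})\,\nu(S\setminus U_{j-1})\ \ge\ \sum_{j=1}^rf_j\ \ge\ \sum_{j=1}^r\left(1-\lambda+2\ln|Ay_j|\right).$$
The last step uses $a\ge1+\ln a$.

Write $y_j=\rho_jz_j$ with $z_j\in\mathbb Z^n$ and $\rho_j\ge1$. A basis of $\Lambda_{S'}$, together with $z_1,\dots,z_r$, generates a sublattice of $\Lambda_S$ of full rank. By Hadamard's inequality,
$$\operatorname{vol}(A\Lambda_S)\le\operatorname{vol}(A\Lambda_{S'})\prod_{j=1}^r|Ay_j|.$$
The two displays give $\psi(S,A)\ge\psi(S',A|_{U_0})+(1-\lambda)r$, which proves the first claim. For the second, take $S'=S\cap\{0\}$. ■

**Lemma 3 (Isotropy of the Long Points)** *Let $k=\dim S\ge1$, let $A:\operatorname{span}S\to\mathbb R^k$ attain $\phi(S)$, and write $u_x=Ax$. There is $t:S\to[0,1]$, equal to 1 where $|u_x|^2>\lambda$ and to 0 where $|u_x|^2<\lambda$, such that*
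$$\sum_{x\in S}t(x)\nu(x)u_xu_x^\top=I.$$

**Proof:** As $t$ ranges over the permitted functions, the left side ranges over a compact convex set $\mathcal C$ of symmetric matrices. For symmetric $H$, the right derivative of $\psi(S,(I+sH)^{1/2}A)$ at $s=0$ is
$$\max_{X\in\mathcal C}\operatorname{tr}(HX)-\operatorname{tr}H.$$
By minimality this is nonnegative for every $H$. No hyperplane strictly separates $I$ from $\mathcal C$, so $I\in\mathcal C$. ■

**Proof of Theorem 3:** Suppose $S$ is an $(\alpha+1)$-core and $\nu(D)\le\alpha$. Outside any subspace of codimension $r\ge1$ in $\operatorname{span}S$, the set $S\setminus D$ has weight at least $(\alpha+1)r-\alpha\ge r$. So $S\setminus D$ has the same span as $S$ and is a 1-core.

Now consider
$$\Phi(S)=\frac{\phi(S)}{1-\lambda}-\dim S.$$
Deleting $D$ in step 2 lowers $\Phi$ by at least $\nu(D)$. By (1) and lemma 2, the trimming that follows does not raise it. After the first trimming, lemma 1 and the inequality $\ln(1/\lambda)\ge1-\lambda$ give
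$$\Phi\le n\left(\frac{L+\ln(1/\lambda)}{1-\lambda}-1\right).$$
At the end $\Phi\ge0$ by lemma 2, so this expression bounds the total weight deleted in step 2. By (1), all the trimmings together delete at most $(\alpha+1)n$. The sum of the two bounds is $T$.

Let $S$ be the final set. If $\dim S=0$, then (a) and (b) hold with $t=0$. Otherwise take $A,u_x,t$ from lemma 3. On $\operatorname{span}S$, every functional $w^\top x$ has the form $v^\top Ax$. Since the algorithm has stopped,
$$\psi(S\setminus D,A')\ge\psi(S,A)-(1-\lambda)\nu(D)\tag{2}$$
for every injective $A'$ and every $D\subseteq S$ with $\nu(D)\le\alpha$.

To prove (a), we first show that $|u_x|\le1$ for all $x\in S$. If $\nu(x)\le1$, apply (2) with $D=\{x\}$ and $A'=A$ to get $(|u_x|^2-\lambda)_+\le1-\lambda$. If $\nu(x)>1$, then either $|u_x|^2\le\lambda$, or $t(x)=1$ and so $\nu(x)u_xu_x^\top\preceq I$. In every case $|u_x|\le1$. It follows that
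$$(v^\top u_x)^2\le|v|^2=\sum_{y\in S}t(y)\nu(y)(v^\top u_y)^2.$$
Taking traces in lemma 3 gives $\lambda\sum_yt(y)\nu(y)\le n$. This proves (a).

To prove (b), we may assume $|v|=1$. Put
$$h=\sum_{x\in D}\nu(x)(v^\top u_x)^2,\qquad g=\sum_{x\in S\setminus D}\nu(x)(v^\top u_x)^2.$$
Here $g>0$, because $S\setminus D$ has the same span as $S$. Stretch along $v$ by taking $A'=(I+\frac hg vv^\top)^{1/2}A$. Then
$$\psi(S\setminus D,A')\le\psi(S\setminus D,A)+h-\ln(1+h/g).$$
Since $(|u_x|^2-\lambda)_+\ge(v^\top u_x)^2-\lambda$, we also have
$$\psi(S\setminus D,A)\le\psi(S,A)-h+\lambda\nu(D).$$
Combining these with (2) gives $\ln(1+h/g)\le\nu(D)$, which is (b). ■

**Corollary 2 (Performance of Algorithm 1)** *In the setting of theorem 1, let $\gamma=\frac n\epsilon(L+2\sqrt L+2)$. Run with $\nu=\gamma\mu$, Algorithm 1 returns a $(\gamma,2)$-free set of probability at least $1-\epsilon$.*

**Proof:** Take $\alpha=1$ and $\lambda=1/(1+\sqrt L)$. Then
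$$\frac{L+\ln(1/\lambda)}{1-\lambda}\le(L+\sqrt L)\left(1+\frac1{\sqrt L}\right)=L+2\sqrt L+1,\tag{3}$$
so $T\le\epsilon\gamma$. The set in theorem 3 is stable by (a), and Algorithm 1 retains all of it. ■

For $m>n$ points, Algorithm 1 takes $O(m^2n)$ arithmetic operations [DV 04]. So the leading term of theorem 1 is attained efficiently, apart from the factor $1-\epsilon$.

## 4 Outlier Removal with the Sharp Constant

To gain that factor, we spend any unused deletion budget on points that are not outliers. Part (a) of theorem 3 tells us what must be kept, but it does so with fractional weights. The following fact, proved in section 9, converts those weights into a set.

**Fact 1** *Let $v_1,\dots,v_m\in\mathbb R^n$ and $t_i,c_i\in[0,1]$. There is a set $W$ of indices with*
$$\sum_{i\in W}v_iv_i^\top\succeq\sum_it_iv_iv_i^\top,\qquad\sum_{i\in W}c_i\le50\sum_it_ic_i+25n.$$

**Proof of Theorem 1:** Take $\alpha=1$ and $\lambda=1/(2+\sqrt\kappa)$, and let $T$ be as in theorem 3. Put $\nu=(T/\epsilon)\mu$ and $m_0=\frac{1-\epsilon}\epsilon T$. Condition (i) then says $\nu(S)\ge m_0$. Since $\ln(1/\lambda)\le1+\sqrt\kappa$,
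$$\frac{(1-\epsilon)T}n\le1+(\kappa+1+\sqrt\kappa)\left(1+\frac1{1+\sqrt\kappa}\right)\le\kappa+2\sqrt\kappa+3.$$
It therefore suffices to find an $(m_0+75n/\lambda,\,2)$-free set of weight at least $m_0$. Let $H=\{x:\nu(x)\ge1\}$.

First suppose $\nu(H)\ge m_0$. Form $S$ by taking points of $H$ in decreasing order of weight until the total reaches $m_0$. If the last point has weight $h\ge1$, then every point of $S$ has conditional probability at least $h/(m_0+h)\ge1/(m_0+1)$. Hence $S$ is $(m_0+1,2)$-free.

Now suppose $\nu(H)<m_0$. Apply theorem 3 to the support points outside $H$, obtaining a set $S_0$ and a function $t$. At most weight $T$ is lost, so $\nu(H\cup S_0)\ge m_0$. Apply fact 1 to $S_0$, with vectors $\sqrt{\nu(x)}\,x$ and costs $\nu(x)<1$. This gives $W\subseteq S_0$ with $\nu(W)\le75n/\lambda$ and
$$(w^\top x)^2\le\sum_{y\in W}\nu(y)(w^\top y)^2\qquad\text{for all }x\in S_0\text{ and all }w.$$
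A point of $H$ satisfies the stability inequality through its own weight. Thus every set between $H\cup W$ and $H\cup S_0$ is stable.

Start with $S=H\cup W$, and add points of $S_0$ one at a time while $\nu(S)<m_0$. Each added point has weight less than 1. The resulting stable set has $m_0\le\nu(S)\le m_0+75n/\lambda$, and it is $(\nu(S),2)$-free. ■

## 5 Outlier Removal for All Moments

Part (a) of theorem 3 controls the high moments, and part (b) controls the low ones.

**Lemma 4 (Other Moments)** *Let $S$ be as in theorem 3. For all $w$,*
$$\max_{x\in S}|w^\top x|^p\le K_p\sum_{x\in S}\nu(x)|w^\top x|^p,\qquad K_p=\begin{cases}\frac p2+\frac1\alpha,&0<p<2,\\[2pt](n/\lambda)^{p/2-1},&p\ge2.\end{cases}$$

**Proof:** For $p\ge2$, Hölder's inequality applied to (a) gives
$$\max_{x\in S}(w^\top x)^2\le(n/\lambda)^{1-2/p}\Big(\sum_{x\in S}\nu(x)|w^\top x|^p\Big)^{2/p},$$
which is the claim.

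For $p<2$, put $q=p/2$ and $y(x)=(w^\top x)^2$. We may assume that $y$ is not identically zero on $S$, and scale so that $\sum_S\nu(x)y(x)=1$. Then $y\le1$ on $S$ by (a). Define
$$h(\tau)=\sum_{x\in S}\nu(x)\min(y(x),\tau),$$
so that $h(\tau)=1$ for $\tau\ge1$. For $\tau=e^{-s}<1$, let $d$ be the weight of $D=\{x\in S:y(x)>\tau\}$. If $d>\alpha$, then $h(\tau)\ge\alpha\tau$. Otherwise (b) gives $h(\tau)\ge\tau d+e^{-d}\ge\tau(1+s)$.

We now use the identity $y^q=q(1-q)\int_0^\infty\min(y,\tau)\tau^{q-2}\,d\tau$. It yields
$$\begin{aligned}\sum_{x\in S}\nu(x)y(x)^q&\ge q+q(1-q)\int_0^\infty\min(\alpha,1+s)e^{-qs}\,ds\\&=\frac{1-(1-q)e^{-q(\alpha-1)}}q\ \ge\ \frac{1-e^{-q\alpha}}q\ \ge\ \frac1{q+1/\alpha}.\end{aligned}$$
The last step uses $1-e^{-a}\ge a/(1+a)$. Since $\max_S y^q\le1$, the lemma follows. ■

**Proof of Theorem 2:** Apply theorem 3 to $\nu=\gamma\mu$ with $\alpha=L$ and $\lambda=\frac12$. Since $L\ge2\ln2$, we have $T=n(3L+2\ln2)\le\epsilon\gamma$, which gives (i). Part (ii) is (b). Since $\nu(S)\le\gamma$, lemma 4 shows that $S$ is $(\gamma K_p,p)$-free, which gives (iii).

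For the last statement take $\alpha=\sqrt L$, $\lambda=1/(1+\sqrt L)$ and $\nu=(T/\epsilon)\mu$. By (3), $T\le n(L+3\sqrt L+1)$. For every $p\le2$, lemma 4 shows that the resulting set is $\big(\frac T\epsilon(\frac p2+\frac1{\sqrt L}),p\big)$-free. ■

## 6 Matching Lower Bounds

**Theorem 4 (Lower Bounds)** *Let $n\ge2$, $b\ge1$, $0<\epsilon<1$ and $L=\ln(n4^b)$.*

*(i) For $0<p\le2$, $\quad\beta_p^*\ge\frac{1-\epsilon}\epsilon(n-1)\left(1+\frac p2(L-9)_+\right)$.*

*(ii) For $p>2$, $\quad\beta_p^*\ge c_p\frac{1-\epsilon}\epsilon\,n^{p/2}L$, where $c_p>0$ depends only on $p$.*

Corollary 1 follows from theorem 1 and part (i) with $p=2$. Each of our constructions is a sequence in which every point is an outlier relative to its predecessors.

**Lemma 5 (Chains of Outliers)** *Let $x_0,x_1,\dots,x_N$ be distinct points, and give $x_1,\dots,x_N$ positive weights $\nu_i$ with sum $\Sigma$. Suppose that for each $j\ge1$ there is $w$ with*
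$$w^\top x_0=0,\qquad w^\top x_j\ne0,\qquad\sum_{i=1}^j\nu_i|w^\top x_i|^p\le|w^\top x_j|^p.$$
*Then for every $\beta<\frac{1-\epsilon}\epsilon\Sigma$, some distribution on these points has no $(\beta,p)$-free subset of probability at least $1-\epsilon$.*

**Proof:** Choose $\epsilon'\in(\epsilon,1)$ with $\beta<(1-\epsilon)\Sigma/\epsilon'$. Give $x_0$ probability $1-\epsilon'$ and $x_i$ probability $\epsilon'\nu_i/\Sigma$. A set $S$ of probability at least $1-\epsilon$ must contain some $x_j$ with $j\ge1$. For the largest such $j$ and its direction $w$,
$$\mathbf E_S|w^\top x|^p\le\frac{\epsilon'}{(1-\epsilon)\Sigma}\,|w^\top x_j|^p.$$
So $S$ is not $(\beta,p)$-free. ■

The example in [DV 04] places points at many scales on each coordinate axis, and an axis offers only $b$ bits. We use instead a triangular system of directions, which offer about $b+\frac12\log_2n$ bits on average. The system comes from Lindström's work on coin weighing [Li 65]; see also [Bs 09].

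**Proof of Theorem 4(i):** Index the coordinates by $0,\dots,n-1$, and identify each index with the set of positions of its binary ones. Every subset of an index is again an index. For $1\le a<n$, define $w_a$ by
$$w_a^\top x=\sum_{c\subseteq a}(-1)^{|c|}x_c.$$
Say that $x$ has *type* $a'$ if $x_c=x_{c\cap a'}$ for all $c$. If $a'<a$ as integers, some position $j$ belongs to $a\setminus a'$. Pairing $c$ with $c\,\triangle\{j\}$ shows that $w_a$ vanishes on all points of type $a'$. In particular it vanishes on the all-ones point, which has type 0 and will be the initial point of the chain.

Let $N_a=(2^b-1)2^{|a|-1}$. For each integer $1\le z\le N_a$, construct a point $x(a,z)\in\mathcal Z_b^n$ of type $a$ as follows. Give the value 1 to the coordinates $c\subseteq a$ of odd size. Give those of even size values in $\{1,\dots,2^b\}$ that sum to $2^{|a|-1}+z$. The type determines the other coordinates. Then $w_a^\top x(a,z)=z$.

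Order these points lexicographically by $(a,z)$, and give $x(a,z)$ the weight $\omega_z=1-(1-1/z)^p$. The hypothesis of lemma 5 holds with $w=w_a$, because
$$\sum_{i=1}^z\omega_i\,i^p=\sum_{i=1}^z\left(i^p-(i-1)^p\right)=z^p.$$

It remains to estimate the total weight $\Sigma$. We have $\omega_1=1$, so $\Sigma\ge n-1$. Also $\omega_z\ge1-e^{-p/z}\ge p/(z+2)$ and $N_a\ge2^{b+|a|-2}$, so
$$\sum_{z=1}^{N_a}\omega_z\ge1+p\ln\frac{N_a+3}4\ge1+p\,(b+|a|-4)\ln2.$$
Binary digit $j$ equals 1 in at least $(n-2^j)/2$ of the integers $0,\dots,n-1$. Summing over $0\le j<\lceil\log_2n\rceil$ gives
$$\sum_{a=1}^{n-1}|a|\ge\frac n2\log_2n-n\ge(n-1)\left(\tfrac12\log_2n-2\right).$$
Therefore $\Sigma\ge(n-1)\left(1+\frac p2(L-12\ln2)\right)$. Since $12\ln2<9$, lemma 5 completes the proof. ■

If the coordinate value 0 is allowed, we can start the chain at the origin and follow it with the points $(z,\dots,z)$ for $1\le z\le2^b$, with weights $\omega_z$. This adds at least $1+p(b-2)\ln2$ to $\Sigma$. On $\{0,\dots,2^b\}^n$, the asymptotic formula in corollary 1 therefore also holds for fixed $n$ as $b\to\infty$.

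**Proof of Theorem 4(ii):** Let $d=\lfloor n/2\rfloor$. Taking differences of $d$ disjoint pairs of coordinates maps $\mathcal Z_b^n$ linearly onto $\{-(2^b-1),\dots,2^b-1\}^d$. A chain in this box lifts to $\mathcal Z_b^n$ by choosing one preimage of each point. So we work in the box, with $x_0=0$.

The *level* $(k,h)$ consists of all vectors with exactly $k$ nonzero entries, each equal to $\pm h$. Start with $k=\lceil\sqrt d\rceil$ and $h=1$. Double $k$ as long as it stays at most $d$, and then double $h$ until it reaches $2^{b-1}$. This gives $b+\lfloor\log_2(d/\lceil\sqrt d\rceil)\rfloor=\Omega(L)$ levels, and the squared length doubles from each level to the next.

Fix $x$ in level $(k,h)$, and let $y$ be uniform in level $(k',h')$. The size $J$ of the intersection of their supports is hypergeometric with mean $\theta=kk'/d\ge1$. Its $r$th factorial moment is at most $\theta^r$, so $\mathbf EJ^r=O_r(\theta^r)$ for each integer $r$. By Jensen's inequality, $\mathbf EJ^{p/2}=O_p(\theta^{p/2})$. Khintchine's inequality bounds the $p$th absolute moment of a sum of $J$ random signs by $O_p(J^{p/2})$. Hence, for some constant $C_p$,
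$$\mathbf E|x^\top y|^p\le C_p\,d^{-p/2}|x|^p|y|^p.$$
Summed over all levels up to and including that of $x$, the right side is at most $2C_pd^{-p/2}|x|^{2p}$.

Order the points by level, and spread weight $d^{p/2}/(2C_p)$ uniformly over each level. Lemma 5 applies with $w=x_j$, and $\Sigma=\Omega_p(n^{p/2}L)$. ■

## 7 Outlier Removal over Rational Support

One may also take a $b$-bit number to mean a fraction. Let $\mathcal Q_b^n$ consist of the points whose coordinates are $r/s$ with integers $|r|\le2^b$ and $1\le s\le2^b$. This change costs a factor of $n$.

**Theorem 5 (Rational Support)** *Let $0<\epsilon\le\frac12$. Every distribution on $\mathcal Q_b^n$ has an $(O(n^2b/\epsilon),2)$-free subset of probability at least $1-\epsilon$. If $n\ge2$ and $2^b\ge n^3$, this is optimal up to an absolute constant.*

**Proof:** Multiply all points by $2^{nb}$, which does not affect outliers. If $q\le2^{nb}$ is the product of the denominators of $x$, then $2^{nb}x=\rho z$ with $z=qx\in\mathbb Z^n$ and $\rho=2^{nb}/q\ge1$. So the proof of theorem 1 applies with $R=\sqrt n\,2^{(n+1)b}$. This gives the upper bound.

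For the lower bound let $m=\lfloor n/2\rfloor$, $s_1=m^2$ and $s_{j+1}=\lceil e^{1/m^2}s_j\rceil$. Let $N$ be the last index with $s_N\le2^b-n$. Since $s_{j+1}\le e^{2/m^2}s_j$,
$$N\ge\frac{m^2}2\ln\frac{2^b-n}{m^2}=\Omega(n^2b).$$
Take $x_0=0$ and $x_j=\big(1/(2^b-s_j-r)\big)_{r=0}^{n-1}\in\mathcal Q_b^n$.

Let $U$ be the polynomial of degree $m-1$ defined by $U(\cos\theta)=\sin(m\theta)/(m\sin\theta)$, and let $F(y)=yU(y)^2$. Then $\deg F<n$ and $F(1)=1$. Also $0\le F(y)\le y/(m^2(1-y^2))$ for $0\le y<1$.

Put $G(s)=\prod_{r=0}^{n-1}(2^b-s-r)$, which is positive and decreasing for $s\le2^b-n$. By partial fractions, for each $j$ there is $w$ such that
$$w^\top x_i=F(s_i/s_j)\,\frac{G(s_j)}{G(s_i)}\qquad(1\le i\le N).$$
Thus $w^\top x_j=1$. For $1\le d<j$ we have $s_{j-d}/s_j\le e^{-d/m^2}$, and so
$$|w^\top x_{j-d}|\le\frac1{2m^2\sinh(d/m^2)}\le\frac1{2d}.$$
It follows that $\sum_{i\le j}(w^\top x_i)^2<2$. Lemma 5 applies with all weights equal to $\frac12$, giving $\Sigma=N/2$. ■

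## 8 Standard Deviations from the Mean

The same asymptotic bound is optimal when distance is measured from the mean of the retained set. Write $\bar x=\mathbf E_Sx$ and $\sigma_w^2=\mathbf E_S(w^\top(x-\bar x))^2$.

**Corollary 3 (Distance from the Mean)** *Fix $\epsilon_0<1$. As $n\to\infty$, uniformly in $b\ge1$ and $0<\epsilon\le\epsilon_0$, every distribution on $\mathcal Z_b^n$ has a subset $S$ of probability at least $1-\epsilon$ with*
$$|w^\top(x-\bar x)|\le(1+o(1))\sqrt{\tfrac{1-\epsilon}\epsilon\,n\ln(n4^b)}\;\sigma_w\qquad\text{for all }x\in S\text{ and all }w.$$
*The leading constant cannot be reduced.*

**Proof:** Apply theorem 1 to the points $(x,1)\in\mathbb Z^{n+1}$, and use the direction $(w,-w^\top\bar x)$.

For the converse, put $r^2=\mathbf E_S(w^\top x)^2$. Both $|w^\top\bar x|$ and $\sigma_w$ are at most $r$. So if $\beta\ge1$ and $|w^\top x|>\sqrt\beta\,r$, then $|w^\top(x-\bar x)|>(\sqrt\beta-1)\sigma_w$. Now apply theorem 4(i) with $p=2$. ■

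## 9 A Property of Matrices

Fact 1 is a version, with weaker constants, of the one-sided spectral rounding theorem of Lau and Zhou [LZ 20, Theorem 1.8]. For completeness we give a short proof, using the barrier function of Batson, Spielman and Srivastava [BSS 12].

**Proof of Fact 1:** Put every index with $t_i>\frac12$ into $W$, at a cost of at most $2t_ic_i$ each, and ignore indices with $t_i=0$. It remains to treat the case where $s_i=2t_i\in(0,1]$ for all $i$. Pass to the span of the $v_i$, whose dimension $k$ we may assume is positive, and change coordinates so that $\sum_is_iv_iv_i^\top=I$.

Write $M_W=\sum_{i\in W}v_iv_i^\top$, $c(W)=\sum_{i\in W}c_i$, $\bar c=\sum_is_ic_i$ and $K=25(\bar c+k)$. We need a set $W$ with $M_W\succeq I/2$ and $c(W)\le K$.

Among pairs $(W,\ell)$ with $\ell\le\frac12$ and $N=M_W-\ell I\succ0$, choose one that maximizes
$$\Gamma=K\ell-\operatorname{tr}N^{-1}-c(W).$$
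A maximizer exists, because $\Gamma\to-\infty$ as $\ell\to-\infty$ or as $N$ becomes singular. The pair $(\emptyset,-\sqrt{k/K})$ has $\Gamma=-2\sqrt{kK}\ge-2K/5$. So the maximizer has $c(W)\le K/2+2K/5\le K$. If $\ell=\frac12$, we are done.

Suppose $\ell<\frac12$. Differentiating in $\ell$ gives $\operatorname{tr}N^{-2}=K$, and hence $\operatorname{tr}N^{-1}\le\sqrt{kK}\le K/5$. Adding an index $i\notin W$ cannot increase $\Gamma$, so the Sherman–Morrison formula gives
$$v_i^\top N^{-2}v_i\le c_i\left(1+v_i^\top N^{-1}v_i\right)\le c_i+v_i^\top N^{-1}v_i.$$
Multiply by $s_i$ and sum over $i\notin W$. Since
$$(1-\ell)I-N=I-M_W\preceq\sum_{i\notin W}s_iv_iv_i^\top\preceq I,$$
we obtain $(1-\ell)K-\operatorname{tr}N^{-1}\le\bar c+\operatorname{tr}N^{-1}$. Thus $1-\ell\le\frac1{25}+\frac25<\frac12$, a contradiction. ■
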